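# On the Smallest Semidefinite Relaxations Equivalent to Vector Lifting

Claude

*Autonomous unpublished manuscript*

We determine how small a semidefinite relaxation of a quadratic matrix program can be if its bound is to be as strong as the *vector lifting* bound. Size is the total order of the semidefinite blocks. The conic constraints are fixed for a class of problems, and each objective or constraint function is replaced by an affine function. We prove that a *matrix lifting*, applied after a linear embedding of the variable, has the least order whenever the admissible Hessians form a closed convex cone containing a positive definite matrix. This yields exact formulas for the classes of Beck and of Ding, Ge, and Wolkowicz. For the latter class with an $n\times n$ variable, $n\ge3$, the known order $4n$ can be reduced to $3n$ and no further. For $m=o(N)$ generic positive definite Hessians in $N$ variables, the least order is asymptotic to $\sqrt{2mN}$, provided that $m$ is even or tends to infinity.

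*Key words:* semidefinite programming relaxations; quadratic matrix programming; extension complexity; lower bounds

*MSC subject classification:* Primary: 90C22, 90C20; secondary: 14P10, 15A69

## 1. Introduction

We study the least size of a semidefinite programming (SDP) relaxation that is as strong as the vector-lifting relaxation of a quadratically constrained quadratic program (QCQP). We reduce this question to linear algebra, and we answer it exactly for quadratic matrix programs.

For a variable $X\in\mathbb R^{n\times r}$, vector lifting uses a semidefinite block of order $nr+1$. If all quadratic terms have the form $\operatorname{trace}(X^TQX)$, then the matrix lifting of Beck [1] gives the same bound with order $n+r$. Ding, Ge, and Wolkowicz [3] also allow the terms $\operatorname{trace}(XPX^T)$. They show, under a constraint qualification, that two blocks of order $n+r$ suffice. They end by asking for efficient matrix liftings of general QCQPs. It is natural to ask whether their orders can be lowered, and whether some other kind of formulation can outperform matrix lifting.

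Lower bounds for semidefinite formulations are surveyed in Fawzi et al. [6]. The closest result to ours is due to Li and Shu [10]. They prove that a convex body whose extreme points form a semialgebraic set of dimension $d$ needs order at least $2\sqrt d$. This is sharp for the Euclidean ball, by a construction adapted from Thomas [13] that reshapes a vector into a matrix. For the class in [3] with $n=r$, their argument gives about $2n$, as do the arguments based on dimension and on chains of faces. We show that the answer is $3n$ for $n\ge3$. For an intersection of $m$ ellipsoids in $\mathbb R^N$, their bound is below $2\sqrt N$, whereas we show that the worst case grows like $\sqrt{mN}$ for $m=o(N)$.

### 1.1. Preliminaries

Let $\mathcal S^N$ denote the symmetric matrices of order $N$, let $\mathcal S^N_+$ be the positive semidefinite cone, and write $C\cdot X=\operatorname{trace}C^TX$. Throughout, $\mathcal K\subseteq\mathcal S^N$ is a closed convex cone that contains a positive definite matrix. A function $f(x)=x^THx+2c^Tx+\beta$ is *admissible* if $H\in\mathcal K$; we call $H$ its Hessian. An *instance* is a problem

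$$
(\mathrm{QCQP})\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\quad j=1,\dots,k,
$$

with admissible functions and any $k\ge0$. The vector-lifting relaxation (VSDR) replaces each $f_j$ by $H_j\cdot Y+2c_j^Tx+\beta_j$ and imposes $Y\succeq xx^T$.

With $x=\operatorname{vec}(X)$ and $N=nr$, the classes $\mathrm{QMP}_1$ and $\mathrm{QMP}_2$ of [3] correspond to

$$
\mathcal K_1=\{I_r\otimes Q:\ Q\in\mathcal S^n\},\qquad
\mathcal K_2=\{I_r\otimes Q+P\otimes I_n:\ Q\in\mathcal S^n,\ P\in\mathcal S^r\}.
$$

The matrix lifting $\mathrm{MSDR}_1$ imposes $Y_1\succeq XX^T$. The matrix lifting $\mathrm{MSDR}_2$ adds $Y_2\succeq X^TX$ and $\operatorname{trace}Y_1=\operatorname{trace}Y_2$.

**Definition 1.1.** A *relaxation of order $s$* for $\mathcal K$ consists of the intersection $\mathcal F$ of $\mathcal S^s_+$ with an affine space, a point $Z(x)\in\mathcal F$ for each $x\in\mathbb R^N$, and an affine function $\ell_f$ for each admissible $f$, such that

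$$\ell_f(Z(x))=f(x)\qquad\text{for all }x\text{ and }f.$$

Its bound for an instance is $\inf\{\ell_{f_0}(Z): Z\in\mathcal F,\ \ell_{f_j}(Z)\le0,\ j=1,\dots,k\}$. We denote by $\sigma(\mathcal K)$ the least order of a relaxation whose bound is at least the VSDR bound on every instance.

No linearity, continuity, or symmetry is required of the maps $x\mapsto Z(x)$ and $f\mapsto\ell_f$. Several blocks count as one block-diagonal matrix. Linear equations and the $k$ constraints of the instance are not counted. Thus VSDR, $\mathrm{MSDR}_1$, and $\mathrm{MSDR}_2$ have orders $N+1$, $n+r$, and $2(n+r)$.

Our formulas use the function

$$
\rho(n,r):=\min_{a=1,2,\dots}\big\{na+\lceil r/a\rceil\big\}.
$$

Taking $a=\lceil r/p\rceil$ shows that

$$
p+n\lceil r/p\rceil\ge\rho(n,r)\qquad\text{for every integer }p\ge1. \tag{1}
$$

### 1.2. Outline

In §2 we prove that a matrix lifting always attains $\sigma(\mathcal K)$ (Theorem 2.1). We compute $\sigma(\mathcal K_1)$ in §3. The main result, the formula for $\sigma(\mathcal K_2)$, is Theorem 4.1 in §4. Section 5 treats general QCQPs and intersections of ellipsoids, and §6 concludes.

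## 2. Optimality of matrix lifting

### 2.1. The matrix lifting of an embedding

For a linear map $G:\mathbb R^N\to\mathbb R^{q\times p}$, define the linear map $\Phi_G:\mathcal S^q\to\mathcal S^N$ by

$$
x^T\Phi_G(B)x=\operatorname{trace}\big(G(x)^TBG(x)\big).
$$

The *row space* $\mathcal R$ of $G$ consists of the linear maps $T_b:x\mapsto G(x)^Tb$, where $b\in\mathbb R^q$. We have $\dim\mathcal R\le q$ and $\Phi_G(bb^T)=T_b^TT_b$. Therefore

$$
\Phi_G(\mathcal S^q_+)=\Big\{\sum_iT_i^TT_i:\ T_i\in\mathcal R\Big\}. \tag{2}
$$

This cone is closed, because it is generated by a compact set of matrices of trace one.

**Definition 2.1.** The map $G$ is an *embedding* for $\mathcal K$ if $\mathcal K\cap\mathcal S^N_+\subseteq\Phi_G(\mathcal S^q_+)$. Its *order* is $p+q$.

Since $\mathcal K$ contains a positive definite matrix, an embedding is injective. For the same reason, every $H\in\mathcal K$ is a difference of two positive definite members of $\mathcal K$, and so lies in the range of $\Phi_G$. Given an instance, choose $B_j$ with $\Phi_G(B_j)=H_j$, and consider

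$$
\begin{aligned}
(\mathrm{MSDR}_G)\qquad\min\ & B_0\cdot S+2c_0^Tx+\beta_0,\\
\text{s.t. }& B_j\cdot S+2c_j^Tx+\beta_j\le0,\quad j=1,\dots,k,\\
& B\cdot S=0\quad\text{for all }B\in\ker\Phi_G,\\
& \begin{bmatrix}I_p&G(x)^T\\ G(x)&S\end{bmatrix}\succeq0 .
\end{aligned}
$$

This is Beck's matrix lifting in the variable $G(x)$, with redundant quadratic equations added. By injectivity, $x$ is a linear function of the block matrix. Hence $\mathrm{MSDR}_G$ is a relaxation of order $p+q$, with $Z(x)$ given by $S=G(x)G(x)^T$.

### 2.2. Reduction of any relaxation to a matrix lifting

**Theorem 2.1.** *For a positive integer $s$, the following are equivalent.*

(i) *Some relaxation of order at most $s$ gives the bound $0$ for every unconstrained instance $\min_x(x-x_0)^TH(x-x_0)$ with $x_0\in\mathbb R^N$, $H\in\mathcal K$, $H\succ0$.*

(ii) *There is an embedding $G$ for $\mathcal K$ of order at most $s$.*

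(iii) *Some relaxation of order at most $s$ gives the same bound as* VSDR, *in $[-\infty,+\infty]$, on every instance.*

*In* (iii) *one can take* $\mathrm{MSDR}_G$. *In particular, $\sigma(\mathcal K)$ is the least order of an embedding.*

We need two lemmas. The first is the duality step in the factorization theorem of Gouveia et al. [7].

**Lemma 2.1.** *Let $\mathcal F\ne\emptyset$ be the intersection of $\mathcal S^s_+$ with an affine space. If an affine function $\ell$ has infimum $0$ on $\mathcal F$, then there is $W\succeq0$ with $\ell(Z)=W\cdot Z$ for all $Z\in\mathcal F$.*

*Proof.* The range of a matrix of maximal rank in $\mathcal F$ contains the ranges of all the others. After restriction to this subspace, the Slater condition holds. The dual optimum is then attained with no gap. Take for $W$ the optimal dual slack, extended by zero. □

**Lemma 2.2.** *Let $Z$ be a $C^1$ map of a neighborhood of $y_0\in\mathbb R^d$ into the matrices of rank $p$ in $\mathcal S^s_+$, and let $q=s-p$. There is a linear map $G:\mathbb R^d\to\mathbb R^{q\times p}$ with the following property. If $W\succeq0$, $H\in\mathcal S^d$, and*

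$$W\cdot Z(y_0+h)=h^THh+o(\|h\|^2),$$

*then $H\in\Phi_G(\mathcal S^q_+)$.*

*Proof.* After a congruence, $Z(y_0)=\operatorname{Diag}(I_p,0)$. Partition $Z$ accordingly, and let $G$ be the derivative of $Z_{21}$ at $y_0$. Near $y_0$, the rank condition gives $Z_{22}=Z_{21}Z_{11}^{-1}Z_{21}^T$. Hence

$$Z_{22}(y_0+th)=t^2G(h)G(h)^T+o(t^2).$$

From $W\cdot Z(y_0)=0$ and $W\succeq0$ we get $W=\operatorname{Diag}(0,B)$ with $B\succeq0$. Comparing the coefficients of $t^2$ yields $h^THh=B\cdot G(h)G(h)^T$. □

To apply Lemma 2.2 we use two standard facts (van den Dries [14, Chapters 6 and 7]). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset. For a matrix-valued map, the rank is constant near any point of that subset where it is largest. Expanding such a selection at a general point is the method used by Scheiderer [12] and Fawzi [5] to prove that certain sets have no semidefinite representation. Here we keep track of the order, and the derivative itself supplies a new relaxation.

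*Proof of Theorem 2.1.* (i) ⇒ (ii). For each objective $f$ in (i), Lemma 2.1 gives $W_f\succeq0$ with $W_f\cdot Z(x)=f(x)$ for all $x$. Thus the set

$$
\{(x,Z):\ Z\succeq0,\ W_f\cdot Z=f(x)\text{ for all these }f\}
$$

has a nonempty fiber over every $x$. The pairs $(W_f,f)$ span a finite-dimensional space, so finitely many of the equations imply the rest. The set is therefore semialgebraic, and we may replace $Z(\cdot)$ by a selection that is $C^1$ and has constant rank near some $x_0$.

Let $G$ be the map given by Lemma 2.2 at $x_0$. Taking $f(x)=(x-x_0)^TH(x-x_0)$ shows that $\Phi_G(\mathcal S^q_+)$ contains every positive definite $H\in\mathcal K$. These matrices are dense in $\mathcal K\cap\mathcal S^N_+$, and the cone (2) is closed. Hence $G$ is an embedding.

(ii) ⇒ (iii). Let $Y\succeq xx^T$, and put $S=\Phi_G^*(Y)$. The adjoint satisfies $\Phi_G^*(hh^T)=G(h)G(h)^T$, so $S\succeq G(x)G(x)^T$. Moreover, $S\perp\ker\Phi_G$ and $B_j\cdot S=H_j\cdot Y$. Every feasible point of VSDR thus gives a feasible point of $\mathrm{MSDR}_G$ with the same objective value.

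Conversely, let $(x,S)$ be feasible for $\mathrm{MSDR}_G$. The matrix $D=S-G(x)G(x)^T$ is positive semidefinite and orthogonal to $\ker\Phi_G$, so $D=\Phi_G^*(\Lambda)$ for some $\Lambda\in\mathcal S^N$. Each $H\in\mathcal K\cap\mathcal S^N_+$ equals $\Phi_G(B)$ with $B\succeq0$, and then $H\cdot\Lambda=B\cdot D\ge0$. Since $\mathcal K$ meets the interior of $\mathcal S^N_+$,

$$\Lambda\in(\mathcal K\cap\mathcal S^N_+)^*=\mathcal K^*+\mathcal S^N_+$$

(Rockafellar [11, Corollary 16.4.2]). Hence some $E\succeq0$ satisfies $H\cdot E\le H\cdot\Lambda$ for all $H\in\mathcal K$. For $Y=xx^T+E$ we obtain $H_j\cdot Y\le B_j\cdot S$, $j=0,\dots,k$. The two optimal values are therefore equal.

(iii) ⇒ (i). VSDR gives the bound $0$ for the instances in (i). No relaxation exceeds the true optimal value, so (i) holds for every relaxation that is at least as strong as VSDR. This also proves the last assertion. □

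**Remark 2.1.** The instances in (i) satisfy the dual Slater condition. Our lower bounds on $\sigma$ therefore apply even to relaxations that match VSDR only under the constraint qualification of [3].

## 3. Quadratic matrix programming: Case I

We first fix notation for linear maps $\mathbb R^{n\times r}\to\mathbb R^p$. For $u\in\mathbb R^n$ and $M\in\mathbb R^{r\times p}$, let $u\otimes M$ be the map $X\mapsto M^TX^Tu$. This identifies the space of all such linear maps with $\mathbb R^n\otimes\mathbb R^{r\times p}$. For $L\in\mathbb R^{n\times p}$ and $v\in\mathbb R^r$, let $L\diamond v$ be the map $X\mapsto L^TXv$. The two notations are related by

$$
u\otimes(vw^T)=(uw^T)\diamond v,\qquad w\in\mathbb R^p. \tag{3}
$$

For any basis $v_1,\dots,v_r$ of $\mathbb R^r$, every map has a unique expression $\sum_jL_j\diamond v_j$.

Given an embedding with row space $\mathcal R$, and nonzero vectors $u$ and $v$, set

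$$
E_u=\{M:\ u\otimes M\in\mathcal R\},\qquad F_v=\{L:\ L\diamond v\in\mathcal R\}.
$$

**Lemma 3.1.** *For an embedding for $\mathcal K_1$ or $\mathcal K_2$, the columns of the matrices in $E_u$ span $\mathbb R^r$. For an embedding for $\mathcal K_2$, the columns of the matrices in $F_v$ span $\mathbb R^n$.*

*Proof.* Applying (2) to $I_r\otimes uu^T$ gives $\|X^Tu\|^2=\sum_i\|T_i(X)\|^2$ with $T_i\in\mathcal R$. Each $T_i$ vanishes whenever $X^Tu=0$, so $T_i=u\otimes M_i$ with $M_i\in E_u$. The identity becomes $\sum_iM_iM_i^T=I_r$. The second statement follows in the same way from $\|Xv\|^2$. □

**Theorem 3.1.** *For all $n,r\ge1$, we have $\sigma(\mathcal K_1)=\rho(n,r)$. In particular,* $\mathrm{MSDR}_1$ *has the least order if, and only if, $r\le2n+1$.*

*Proof.* Given $a$, let $p=\lceil r/a\rceil$. Pad $X$ with zero columns, cut it into $a$ blocks of size $n\times p$, and stack these to form $G(X)$. Then $\Phi_G(I_a\otimes Q)=I_r\otimes Q$, so $G$ is an embedding of order $na+p$.

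Conversely, for any embedding, Lemma 3.1 gives $\dim E_{e_i}\ge\lceil r/p\rceil$. The subspaces $e_i\otimes E_{e_i}$ of $\mathcal R$ are independent. Thus $q\ge n\lceil r/p\rceil$, and (1) gives the lower bound.

Finally, $a=2$ improves on $a=1$ exactly when $r\ge2n+2$. If $r\le2n+1$ and $a\ge3$, then $r\le an$, which implies $na+r/a\ge n+r$. □

**Remark 3.1.** For $n=1$ the formula gives $\lceil2\sqrt r\,\rceil$. This is the result of Li and Shu [10] for the ball in $\mathbb R^{r+1}$, in its paraboloid form. The construction above applies the reshaping in [10, 13] to each row of $X$.

## 4. Quadratic matrix programming: Case II

We now allow both kinds of quadratic terms. Transposing $X$ if necessary, we assume $n\ge r$.

### 4.1. The least order for $\mathrm{QMP}_2$

**Theorem 4.1.** *For all $n\ge r\ge1$,*

$$
\sigma(\mathcal K_2)=\min\Big\{nr+1,\ \ n+\min_{a=1,2,\dots}\big(ra+\lceil n/a\rceil\big)\Big\}. \tag{4}
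$$

The second term is $n+\rho(r,n)$, which is at most $2n+r$. Before the proof we record some consequences, each obtained by evaluating (4).

**Corollary 4.1.** *Let $n\ge r$.*

(i) $\mathrm{MSDR}_2$ *never has the least order.*

(ii) *If $3\le r\le n\le2r+1$, the least order is $2n+r$. In particular, it is $3n$ when $n=r\ge3$.*

(iii) *For fixed $r\ge2$ and $n\to\infty$, the least order is $n+2\sqrt{nr}+O(1)$.*

(iv) VSDR *has the least order if, and only if, $r=1$, or $r=2$ and $n\le7$.*

#### 4.1.1. Proof of (main) Theorem 4.1

We begin with the construction. It lets several matrix variables share one identity block, as in Ding and Wolkowicz [2].

**Proposition 4.1.** *There is an embedding for $\mathcal K_2$ of order $n+\rho(r,n)$.*

*Proof.* Let $a$ be the least minimizer in $\rho(r,n)$, and let $p=\lceil n/a\rceil$. We claim that $p\ge r$. This is clear if $a=1$. If $a\ge2$, then the choice of $a$ and the inequality $n\le2(a-1)p$ give

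$$r+p<\lceil n/(a-1)\rceil\le2p.$$

Pad $X$ with zero rows and cut it into blocks $X_1,\dots,X_a\in\mathbb R^{p\times r}$. Define

$$
G(X)=\begin{bmatrix}[\,X\ \ 0\,]\\ X_1^T\\ \vdots\\ X_a^T\end{bmatrix}\in\mathbb R^{(n+ra)\times p}. \tag{5}
$$

Then $\Phi_G(\operatorname{Diag}(Q,I_a\otimes P))=I_r\otimes Q+P\otimes I_n$. If the right-hand side is positive semidefinite, then so are $Q-tI_n$ and $P+tI_r$ for $t=\lambda_{\min}(Q)$; see [3, Lemma 3.2]. This shift leaves the right-hand side unchanged. Hence $G$ is an embedding. □

For the lower bound, fix any embedding for $\mathcal K_2$, with $n\ge r\ge2$. The difficulty is that the subspaces $u\otimes E_u$ and $F_v\diamond v$ need not be independent: one row of $G$ may serve both kinds of quadratic terms. For vector lifting, each of the two families spans all of $\mathcal R$. The next three lemmas limit what such sharing can save.

For a subspace $J\subseteq\mathbb R^n$, let

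$$d(J)=\dim\big(\mathcal R\cap(J\otimes\mathbb R^{r\times p})\big).$$

**Lemma 4.1.** *Every hyperplane $J\subset\mathbb R^n$ through the origin satisfies $q\ge d(J)+r$.*

*Proof.* Let $J=z^\perp$, and define the linear map $\pi$ by $\pi(u\otimes M)=(z^Tu)M$. Its kernel in $\mathcal R$ has dimension $d(J)$. By (3), $\pi(L\diamond v)=vz^TL$. For $j=1,\dots,r$, Lemma 3.1 provides $L_j\in F_{e_j}$ with $z^TL_j\ne0$. The $r$ matrices $e_jz^TL_j$ are linearly independent and lie in $\pi(\mathcal R)$. □

Put

$$\alpha=\min_{u\ne0}\dim E_u,\qquad \Omega=\{u\ne0:\ \dim E_u=\alpha\}.$$

The space $E_u$ is the kernel of the map $M\mapsto u\otimes M \bmod\mathcal R$, which depends linearly on $u$. Hence the complement of $\Omega$ is an algebraic set. If a subspace $J$ meets $\Omega$, then $\Omega\cap J$ is open and dense in $J$.

By Lemma 3.1, $\alpha\ge1$. If $\alpha=1$ and $u\in\Omega$, then $E_u$ is spanned by a matrix $M_u$ of rank $r$, and in particular $p\ge r$.

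**Lemma 4.2.** *If $\alpha=1$ and $E_u$ is not constant on $\Omega$, then $q\ge2n+r-3$.*

*Proof.* Choose $u_1,u_2\in\Omega$ with $E_{u_1}\ne E_{u_2}$. These vectors are linearly independent. Extend them to a basis $u_1,\dots,u_n$, and let $J_i=\operatorname{span}\{u_1,\dots,u_i\}$.

Let $i\ge2$. The set $(\Omega\cap J_i)\setminus J_{i-1}$ is dense in $J_i$. If $E_u$ were the same line $\mathbb RM$ throughout this set, then $J_i\otimes M\subseteq\mathcal R$, and so $E_{u_1}=E_{u_2}=\mathbb RM$. This is false. The set therefore contains vectors $u,u'$ for which $M_u$ and $M_{u'}$ are linearly independent. Then $u\otimes M_u$ and $u'\otimes M_{u'}$ are independent modulo $J_{i-1}\otimes\mathbb R^{r\times p}$, and

$$d(J_i)\ge d(J_{i-1})+2.$$

Since $d(J_1)=1$, we get $d(J_{n-1})\ge2n-3$. Now apply Lemma 4.1. □

**Lemma 4.3.** *If $\alpha=1$ and $E_u$ is constant on $\Omega$, then $q\ge n+r\lceil n/p\rceil$.*

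*Proof.* Let $E_u=\mathbb RM$ on $\Omega$. Then $M$ has rank $r$, and $\mathcal R$ contains the $n$-dimensional space $\mathcal R_0=\mathbb R^n\otimes M$.

Let $\mathbf v=(v_1,\dots,v_r)$ be a basis of $\mathbb R^r$, with dual basis $y_1,\dots,y_r$. Then $\mathcal R$ also contains $\mathcal R_{\mathbf v}=\bigoplus_jF_{v_j}\diamond v_j$. From $M=\sum_jv_jy_j^TM$ and (3),

$$u\otimes M=\sum_j(uy_j^TM)\diamond v_j .$$

Consequently,

$$
\mathcal R_0\cap\mathcal R_{\mathbf v}=\{u\otimes M:\ uy_j^TM\in F_{v_j}\text{ for }j=1,\dots,r\}. \tag{6}
$$

Let $t$ be the least dimension of (6) over all bases. We claim that

$$
\dim F_v\ge\lceil n/p\rceil+(r-1)t\qquad\text{for every }v\ne0. \tag{7}
$$

Choose linearly independent $z_1,\dots,z_r\in\mathbb R^r$ with $z_l^Tv=1$. The vector $v$, followed by a basis of $z_l^\perp$, is a basis whose first dual vector is $z_l$. By (6), there is a $t$-dimensional subspace $U_l\subseteq\mathbb R^n$ such that $uz_l^TM\in F_v$ for all $u\in U_l$.

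The rows $z_1^TM,\dots,z_r^TM$ are linearly independent. The matrices just found therefore span a subspace of $F_v$ of dimension $rt$. All their columns lie in $U_1+\dots+U_r$, which has dimension at most $rt$. Extend a basis of this subspace to a basis of $F_v$ by $b$ further matrices. Each has $p$ columns, so Lemma 3.1 and $p\ge r$ give

$$n\le rt+pb\le p(t+b).$$

Thus $t+b\ge\lceil n/p\rceil$. Since $\dim F_v=rt+b$, this proves (7).

Finally, for a basis $\mathbf v$ that attains $t$,

$$
q\ge\dim(\mathcal R_0+\mathcal R_{\mathbf v})\ge n+r\lceil n/p\rceil+r(r-1)t-t\ge n+r\lceil n/p\rceil.\qquad\square
$$

*Proof of Theorem 4.1.* The upper bound follows from VSDR, Proposition 4.1, and Theorem 2.1. If $r=1$, then $\mathcal K_2=\mathcal K_1$, and Theorem 3.1 gives the value $n+1$, as required.

Let $r\ge2$, and take any embedding. If $p=1$, injectivity gives $p+q\ge nr+1$. If $p\ge2$, there are three cases.

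(a) Suppose that $\alpha\ge2$. Then $d(J)\ge2(n-1)$ for every hyperplane $J$. Lemma 4.1 gives $p+q\ge2n+r$.

(b) Suppose that $\alpha=1$ and $E_u$ is not constant on $\Omega$. Lemma 4.2 and $p\ge r$ give $p+q\ge2n+2r-3$. This bound equals $nr+1$ if $r=2$, and it is at least $2n+r$ if $r\ge3$.

(c) Suppose that $\alpha=1$ and $E_u$ is constant on $\Omega$. Lemma 4.3 and (1) give $p+q\ge n+\rho(r,n)$.

Since $2n+r\ge n+\rho(r,n)$, in every case $p+q$ is at least the right-hand side of (4). Theorem 2.1 completes the proof. □

#### 4.1.2. The relaxation in explicit form

**Example 4.1.** For the embedding (5), only one of the equations in $\mathrm{MSDR}_G$ is needed. Let $S_{00}\in\mathcal S^n$ and $S_{11},\dots,S_{aa}\in\mathcal S^r$ be the diagonal blocks of $S$. Replace each $\operatorname{trace}(X^TQX)+\operatorname{trace}(XPX^T)$ by $Q\cdot Y_1+P\cdot Y_2$, and impose

$$
\begin{bmatrix}I_p&G(X)^T\\G(X)&S\end{bmatrix}\succeq0,\quad
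Y_1=S_{00},\quad Y_2=\sum_{i=1}^aS_{ii},\quad
\operatorname{trace}Y_1=\operatorname{trace}Y_2. \tag{8}
$$

The trace equation comes from $\operatorname{Diag}(I_n,-I_{ra})\in\ker\Phi_G$, so the resulting bound is at most the VSDR bound.

Conversely, (8) implies that $D_1=Y_1-XX^T$ and $D_2=Y_2-X^TX$ are positive semidefinite with a common trace $\tau$. We use the familiar product construction for prescribed partial traces:

$$Y=\operatorname{vec}(X)\operatorname{vec}(X)^T+\tau^{-1}D_2\otimes D_1,$$

with the last term omitted if $\tau=0$. Then $(I_r\otimes Q+P\otimes I_n)\cdot Y=Q\cdot Y_1+P\cdot Y_2$ for all $Q$ and $P$. Hence (8) gives exactly the VSDR bound. The same choice of $Y$ shows that [3, Theorem 3.1] holds without its constraint qualification.

Table 1 compares the orders. Its first five sizes are those used in the experiments of [3].

TABLE 1. Total orders of equivalent relaxations for the class $\mathrm{QMP}_2$.

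| $(n,r)$ | (15, 5) | (20, 10) | (30, 10) | (30, 15) | (40, 20) | (1000, 3) |
|---|---|---|---|---|---|---|
| VSDR | 76 | 201 | 301 | 451 | 801 | 3001 |
| $\mathrm{MSDR}_2$ | 40 | 60 | 80 | 90 | 120 | 2006 |
| Least order | 33 | 50 | 65 | 75 | 100 | 1110 |

## 5. An extension to general QCQP

We turn to the question in [3] about QCQPs with no matrix structure. "Almost every" refers to Lebesgue measure.

**Theorem 5.1.** *Let $\mathcal K$ be the convex cone generated by $A_1,\dots,A_m\in\mathcal S^N$, and suppose that it contains a positive definite matrix.*

(i) *If all $A_j\succeq0$, then $\sigma(\mathcal K)\le2\sqrt{\lceil m/2\rceil N}+m+2$.*

(ii) *For almost every such tuple, whether or not its members are semidefinite,*

$$\sigma(\mathcal K)\ge\sqrt{m(2N-m)}\quad\text{if }m\le N,\qquad \sigma(\mathcal K)=N+1\quad\text{if }m\ge N.$$

*Thus $\sigma(\mathcal K)=(1+o(1))\sqrt{2mN}$ for almost every positive definite tuple, if $m=o(N)$ and $m$ is even or tends to infinity.*

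Reshaping each vector $A_j^{1/2}x$ separately would give about $2\sqrt{mN}$. The optimal constant comes from the following lemma, by which two forms cost almost the same as one.

We use the converse of the Cauchy interlacing theorem (Fan and Pall [4]; see Horn and Johnson [9, §4.3]). It states that if $\theta_0\le\mu_1\le\theta_1\le\dots\le\mu_a\le\theta_a$, then some real $(a+1)\times a$ matrix $O$ satisfies $O^TO=I_a$ and $O^T\operatorname{Diag}(\theta)O=\operatorname{Diag}(\mu)$.

**Lemma 5.1.** *Let $A,A'\in\mathcal S^N_+$, and let $a,p$ be positive integers with $ap\ge N$. There is a linear map $G:\mathbb R^N\to\mathbb R^{(a+1)\times p}$ with $A,A'\in\Phi_G(\mathcal S^{a+1}_+)$.*

*Proof.* Diagonalize the two forms simultaneously, modulo their common kernel. After adding zero forms, we obtain linear forms $y_1,\dots,y_{ap}$ in $x$ and numbers $0\le\lambda_1\le\dots\le\lambda_{ap}\le1$ with

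$$x^TAx=\sum_i\lambda_iy_i^2,\qquad x^TA'x=\sum_i(1-\lambda_i)y_i^2 .$$

Let $\Theta=\operatorname{Diag}(0,\lambda_p,\lambda_{2p},\dots,\lambda_{ap})$. For each $l=1,\dots,p$, the numbers $\lambda_l,\lambda_{p+l},\dots,\lambda_{(a-1)p+l}$ interlace the diagonal of $\Theta$. Let $O_l$ be the corresponding matrix, and let column $l$ of $G(x)$ be

$$O_l\,(y_l,y_{p+l},\dots,y_{(a-1)p+l})^T.$$

Then $\Phi_G(\Theta)=A$ and $\Phi_G(I-\Theta)=A'$, and $0\preceq\Theta\preceq I$. □

The lower bound is a parameter count. Such counts were used for generic polytopes by Gouveia et al. [8]. Theorem 2.1 lets us count only linear embeddings, which is why the bound is sharp. We use the identity

$$
(p+q)^2d^2=(2d-m)(2pqd+mq^2)+\big(pd-q(d-m)\big)^2. \tag{9}
$$

*Proof of Theorem 5.1.* (i) Group the matrices into $h=\lceil m/2\rceil$ pairs, repeating one if $m$ is odd. Apply Lemma 5.1 to each pair, with $p=\lceil\sqrt{hN}\rceil$ and $a=\lceil\sqrt{N/h}\rceil$, and stack the resulting maps. The cone (2) of the stacked map contains every $A_j$. We obtain an embedding of order

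$$p+h(a+1)\le2\sqrt{hN}+2h+1\le2\sqrt{hN}+m+2.$$

(ii) For fixed $p$ and $q$, the map $(G,B_1,\dots,B_m)\mapsto(\Phi_G(B_1),\dots,\Phi_G(B_m))$ is polynomial in $pqN+mq(q+1)/2$ variables. Its image has measure zero unless

$$
2pqN+mq(q+1)\ge mN(N+1). \tag{10}
$$

Hence, for almost every tuple, every embedding satisfies (10). Take an embedding of least order. Since $p+q\le N+1$, we have $q\le N$, and (10) implies $2pqN+mq^2\ge mN^2$. If $m\le N$, then (9) with $d=N$ gives $(p+q)^2\ge m(2N-m)$.

Now let $m\ge N$, and suppose that $p+q\le N$. Rewrite (10) as $2pqN\ge m(N-q)(N+q+1)$. Since $1\le p\le N-q$, this gives $2q\ge N+q+1$, contrary to $q<N$. □

### 5.1. Intersections of ellipsoids

The same growth occurs for a single feasible set, where the formulation may depend on all the data of the constraints. Let $\operatorname{sxc}(\mathcal E)$ be the *semidefinite extension complexity* of $\mathcal E$. This is the least $s$ for which $\mathcal E$ is an affine image of the intersection of $\mathcal S^s_+$ with an affine space.

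**Theorem 5.2.** *Every intersection $\mathcal E$ of $m$ ellipsoids in $\mathbb R^N$ satisfies*

$$\operatorname{sxc}(\mathcal E)\le2\sqrt{\lceil m/2\rceil N}+2m+2.$$

*If $m\le N/2$, then for almost every tuple of positive definite matrices $A_1,\dots,A_m$, the set $\mathcal E=\{x:\ x^TA_jx\le2x_j,\ j=1,\dots,m\}$ satisfies*

$$\operatorname{sxc}(\mathcal E)^2\ge m(2N-3m-4).$$

*Proof.* For the upper bound, write the ellipsoids as $x^TA_jx+2c_j^Tx+\beta_j\le0$. Take $G$ from Theorem 5.1(i), and $B_j\succeq0$ with $\Phi_G(B_j)=A_j$. Then $x\in\mathcal E$ exactly when some $S\succeq G(x)G(x)^T$ satisfies $B_j\cdot S+2c_j^Tx+\beta_j\le0$ for all $j$. These scalar inequalities add $m$ to the order.

For the lower bound, let $f_j(x)=x^TA_jx-2x_j$ and $d=N-m$. We have $f_j(0)=0$ and $\nabla f_j(0)=-2e_j$. By the implicit function theorem, the common zeros of the $f_j$ near $0$ form a smooth semialgebraic graph $y\mapsto x(y)$ over the last $d$ coordinates.

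Suppose that $\mathcal E=\pi(\mathcal F)$, where $\mathcal F$ has order $s$ and $\pi$ is affine. Select $Z(y)\in\mathcal F$ semialgebraically with $\pi(Z(y))=x(y)$. Choose $y_0$ near which $Z$ is $C^1$ and has constant rank, and put $\bar x=x(y_0)$. The function

$$g_j(x)=(x-\bar x)^TA_j(x-\bar x)-f_j(x)$$

is affine, is nonnegative on $\mathcal E$, and vanishes at $\bar x$. Lemma 2.1 gives $W_j\succeq0$ with

$$W_j\cdot Z(y)=g_j(x(y))=(x(y)-\bar x)^TA_j(x(y)-\bar x).$$

The Jacobian of $x(\cdot)$ at $y_0$ has the form $J=\left[\begin{smallmatrix}\Gamma\\ I_d\end{smallmatrix}\right]$ with $\Gamma\in\mathbb R^{m\times d}$. By Lemma 2.2, there are a linear map $G:\mathbb R^d\to\mathbb R^{q\times p}$ with $p+q=s$ and matrices $B_j$ such that $J^TA_jJ=\Phi_G(B_j)$ for all $j$.

Let $\tilde J=\left[\begin{smallmatrix}I_m&\Gamma\\0&I_d\end{smallmatrix}\right]$. The trailing $d\times d$ block of $\tilde J^TA_j\tilde J$ is $\Phi_G(B_j)$. Hence $(A_1,\dots,A_m)$ is a polynomial function of $\Gamma$, $G$, the $B_j$, and the remaining entries of the matrices $\tilde J^TA_j\tilde J$. Counting variables as before shows that, for almost every tuple,

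$$2md+2pqd+mq(q+1)\ge md(d+1).$$

If $q>d$, then $s^2>d^2\ge m(2d-m)$. Otherwise $2pqd+mq^2\ge md(d-2)$, and (9) gives

$$s^2\ge m(2d-m)(1-2/d)\ge m(2d-m-4).$$

Since $2d-m=2N-3m$, the bound follows in both cases. □

## 6. Conclusion

Among the relaxations of Definition 1.1 that are as strong as vector lifting, a matrix lifting always has the least order. This gives the exact limits of the reductions of Beck and of Ding, Ge, and Wolkowicz, for every $n$ and $r$. It also gives a quantitative answer to the question of matrix liftings for general QCQPs. Any $m$ convex quadratic forms in $N$ variables admit one of order $O(\sqrt{mN})$. For generic forms with $m\le N$ this growth cannot be improved, and for $m\ge N$ generic forms vector lifting has exactly the least order.

These results concern total order, not running time. The single block in (8) is larger than each of the two blocks of $\mathrm{MSDR}_2$. Moreover, a relaxation designed for one particular set of constraints, such as $X^TX=I_r$, is not covered by Theorem 4.1.

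Two questions remain open. For fixed odd $m\ge3$, the bounds in Theorem 5.1 differ asymptotically by the factor $\sqrt{1+1/m}$. For $3\le m=o(N)$ generic Hessians that need not be semidefinite, we have no upper bound that matches Theorem 5.1(ii).
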